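# Mackey-Legendre functions and strongly weakly compactly generated Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2010 Borwein and Vanderwerff [8] developed a duality theory for Fréchet-Legendre functions on reflexive spaces. They asked for a notion of Legendre function that covers nowhere continuous functions such as the Boltzmann-Shannon entropy on $L^1$. We introduce such a notion and extend their duality theorem to proper lower semicontinuous convex functions on arbitrary Banach spaces. The resulting *Mackey-Legendre functions* are exactly the Fréchet-Legendre functions when the space is reflexive, and on $L^1[0,1]$ they include the entropy. A Banach space carries one if and only if it is strongly weakly compactly generated. We also determine their uniform limits and, in reflexive spaces, the pairs of sets that occur as the domain and range of their gradients.

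**Key words:** Legendre function, Fenchel duality, Fréchet differentiability, Mackey topology, strongly weakly compactly generated space, entropy.

**Mathematics Subject Classification:** Primary 52A41; Secondary 46B20, 46G05, 46N10, 49J50.

## 1 Introduction and preliminary results

Throughout, $X$ is a real Banach space with closed unit ball $B_X$. We write $\Gamma(X)$ for the proper lower semicontinuous convex functions on $X$, and $\Gamma(X^*)$ for the proper weak\* lower semicontinuous convex functions on $X^*$. Conjugation $f\mapsto f^*$ is a bijection between these classes. The subdifferential $\partial f^*$ takes its values in $X^{**}$. The indicator and support functions of a set $C$ are $\iota_C$ and $\sigma_C$. We use the two nonnegative quantities

$$D_f(x,y):=f(x)+f^*(y)-\langle y,x\rangle,\qquad \Delta_F(u,u'):=\frac{F(u)+F(u')}2-F\Big(\frac{u+u'}2\Big),$$

the second for a convex function $F$ and $u,u'\in\operatorname{dom}F$. The *Mackey topology* $\tau$ on $X^*$ is the topology of uniform convergence on weakly compact subsets of $X$. It is the norm topology precisely when $X$ is reflexive. For background see [7, 12, 22].

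A proper lower semicontinuous convex function is *essentially Fréchet smooth* if it is Fréchet differentiable wherever it has a subgradient. This agrees with the definition in [8]; see [3, Theorem 5.6] and [21, Proposition 2]. A function $f\in\Gamma(X)$ is *Fréchet-Legendre* if $f$ and $f^*$ are essentially Fréchet smooth, and *cofinite* if $f^*$ is finite everywhere. Our starting point is the following result.

**Theorem 1.1** (Theorems 2.4 and 2.2 of [8])**.** *Let $X$ be reflexive and $f\in\Gamma(X)$.*

(a) *$f$ is essentially Fréchet smooth if and only if $f^*$ is essentially strictly convex in the sense of [3] and strongly exposed at every point of $\operatorname{range}\partial f$.*

(b) *$f$ is Fréchet-Legendre exactly when $f^*$ is. For continuous cofinite $f$, this holds if and only if $f$ is Fréchet differentiable and locally uniformly convex.*

*Furthermore, the reflexive spaces are the only Banach spaces that carry a continuous cofinite Fréchet-Legendre function.*

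Strömberg [19] and Volle and Zălinescu [21] also studied the duality in (a). In particular, [21, Proposition 3] characterizes essential Fréchet smoothness of $f^*$ in every Banach space, while the converse implications involving convexity properties of $f$ are proved there for reflexive spaces. Borwein and Lewis [5] and Borwein and Yao [9] studied the entropy on $L^1$ as a strongly rotund function. These results concern the rotundity of $f$ and the smoothness of $f^*$. A Legendre theory also needs the opposite pair of properties, and the obstacle is that a nowhere continuous function is nowhere differentiable in the usual senses. The problem of overcoming this is posed in [8, Section 3].

Our remedy is to allow the direction of differentiation to move slightly.

**Definition 1.2.** Let $f\in\Gamma(X)$.

(a) Given $y\in\partial f(x)$, put $\varphi(h):=f(x+h)-f(x)-\langle y,h\rangle$. We call $f$ *Mackey smooth at $x$, with derivative $y$,* if for every weakly compact $K\subset X$ and every $\varepsilon>0$ there is $t>0$ such that

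$$K\subset\{h:\varphi(th)\le\varepsilon t\}+\varepsilon B_X. \tag{1.1}$$

(b) $f$ is *essentially Mackey smooth* if it is Mackey smooth at each point of $\operatorname{dom}\partial f$.

(c) $f$ is *Mackey-Legendre* if $f$ is essentially Mackey smooth and $f^*$ is essentially Fréchet smooth.

By convexity, (1.1) persists when $t$ decreases. At a point of continuity $f$ is locally Lipschitz, so (a) is then weak Hadamard differentiability. Next, comparing support functions shows that for closed convex $C$ and $0<\varepsilon<1$,

$$B_X\subset C+\varepsilon B_X\quad\Longrightarrow\quad(1-\varepsilon)B_X\subset C. \tag{1.2}$$

Hence in a reflexive space Mackey smoothness is Fréchet differentiability, and the Mackey-Legendre functions are the Fréchet-Legendre functions. For the same reason, (a) read on $X^*$ with weak\* compact sets $K$ is Fréchet differentiability. So (c) imposes the same requirement on $f$ and on $f^*$.

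Theorem 2.1 below extends parts (a) and (b) of Theorem 1.1 to every Banach space, with no continuity or cofiniteness assumption. Theorem 2.2 shows that the entropy is covered. Theorems 2.4 and 2.5 extend the final assertion of Theorem 1.1.

To treat both sides together, let $(E,E')$ denote either $(X,X^*)$ or $(X^*,X)$. *Mackey convergence* means norm convergence in $X$ and $\tau$-convergence in $X^*$. Let $F\in\Gamma(E)$ and $u\in\operatorname{dom}F$.

- A vector $v\in E'$ *Mackey exposes* $F$ at $u$ if $F-v$ attains its minimum at $u$ and every bounded minimizing sequence of $F-v$ Mackey converges to $u$.
- $F$ is *Mackey locally uniformly convex* at $u$ if every bounded sequence $(u_n)$ in $\operatorname{dom}F$ with $\Delta_F(u,u_n)\to0$ Mackey converges to $u$.

For $E=X$ these are the usual strong exposure and local uniform convexity. Indeed, boundedness is then superfluous in the first definition: by convexity, a minimizing sequence staying far from $u$ yields one at distance $1$ from $u$. Note also that if $F-v$ attains its minimum at $u$, then

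$$\Delta_F(u,u')\le\tfrac12\big[(F-v)(u')-(F-v)(u)\big]. \tag{1.3}$$

We rely on the following classical facts; see [1, 7, 22].

**Theorem 1.3.** *Let $f\in\Gamma(X)$, $x\in X$ and $y\in X^*$.*

(a) (Asplund-Rockafellar) *$f^*$ is Fréchet differentiable at $y$ if and only if $y$ strongly exposes $f$ at some point. That point is then $\nabla f^*(y)$.*

(b) (Moreau-Rockafellar) *$y\in\operatorname{int}\operatorname{dom}f^*$ if and only if $f-y$ has bounded sublevel sets, if and only if $f-y\ge a\|\cdot\|-b$ for some $a,b>0$.*

(c) (Brøndsted-Rockafellar) *If $D_f(x,y)\le\varepsilon$, there are $x'$ and $y'\in\partial f(x')$ with $\|x'-x\|\le\sqrt\varepsilon$ and $\|y'-y\|\le\sqrt\varepsilon$.*

Our first tool is a Šmulian test that needs no continuity. It is modelled on the duality between differentiability and rotundity in [1]. The restriction to bounded sequences corresponds to the term $\varepsilon B_X$ in (1.1).

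**Proposition 1.4.** *Let $f\in\Gamma(X)$ and $y\in\partial f(x)$. Then $f$ is Mackey smooth at $x$ with derivative $y$ if and only if $x$ Mackey exposes $f^*$ at $y$. In that case $\partial f(x)=\{y\}$.*

*Proof.* With $\varphi$ as in Definition 1.2, we have $\varphi\ge0$ and $\varphi^*(w)=D_f(x,y+w)\ge0$. Thus $(y+w_n)$ is a minimizing sequence of $f^*-x$ exactly when $\varphi^*(w_n)\to0$.

Assume Mackey smoothness, and let $\|w_n\|\le r$ and $\varphi^*(w_n)\to0$. Given a symmetric weakly compact $K$ and $\varepsilon>0$, choose $t$ as in (1.1). Write $k\in K$ as $h+\varepsilon b$, with $\varphi(th)\le\varepsilon t$ and $b\in B_X$. The Fenchel inequality gives

$$\langle w_n,k\rangle\le\frac{\varphi^*(w_n)+\varphi(th)}t+\varepsilon r\le\frac{\varphi^*(w_n)}t+\varepsilon(1+r).$$

Hence $w_n\to0$ uniformly on $K$.

Conversely, suppose that for some $K$ and $\varepsilon$ the inclusion (1.1) fails for every $t=1/n$, and let $k_n\in K$ witness this. Since $\varphi\ge0$,

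$$\inf_h\{n\varphi(h/n)+\|k_n-h\|\}\ge\varepsilon.$$

Fenchel duality provides $w_n\in B_{X^*}$ with $\langle w_n,k_n\rangle-n\varphi^*(w_n)\ge\varepsilon$. As $K$ is bounded, $\varphi^*(w_n)\to0$, and yet $\langle w_n,k_n\rangle\ge\varepsilon$. So $x$ does not Mackey expose $f^*$ at $y$.

The last assertion follows by considering constant sequences. □

The next lemma adapts the proof of [8, Theorem 2.4(a)]. Its compactness hypothesis is automatic when $E=X^*$.

**Lemma 1.5.** *Let $F\in\Gamma(E)$, and suppose that bounded subsets of sublevel sets of $F$ are relatively $\sigma(E,E')$-compact. Let $A$ be the set of points at which some $F-v$, with $v\in E'$, attains its minimum. The following are equivalent.*

(i) *Whenever $F-v$ attains its minimum at $u$, the vector $v$ Mackey exposes $F$ at $u$.*

(ii) *$F$ is strictly convex on every convex subset of $A$, and is Mackey exposed at each point of $A$ by some vector of $E'$.*

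*Proof.* (i) ⇒ (ii): If strict convexity fails, $F$ is affine on a nondegenerate segment in $A$. Choose $v$ so that $F-v$ is minimal at the midpoint. Then $F-v$ is constant on the segment, contrary to (i).

(ii) ⇒ (i): Let $F-v$ attain its minimum at $u$. Its minimizers form a convex subset of $A$ on which $F$ is affine, so $u$ is the only one. A bounded minimizing sequence $(u_n)$ eventually lies in a $\sigma(E,E')$-compact set, and each of its cluster points is a minimizer. Therefore $u_n\to u$ in $\sigma(E,E')$, and consequently $F(u_n)\to F(u)$. If $v'$ Mackey exposes $F$ at $u$, then $(u_n)$ is also minimizing for $F-v'$, so it Mackey converges to $u$. □

Say that $f$ has a *weakly compact tilt* if, for some $y\in X^*$, all sublevel sets of $f-y$ are weakly compact. The equivalence in the next lemma is close to results of [5, 19, 21]. The link between weakly compact sublevel sets and the Mackey topology goes back to Moreau [15].

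**Lemma 1.6.** *Let $f\in\Gamma(X)$ and $V:=\operatorname{int}\operatorname{dom}f^*$. Then $f^*$ is essentially Fréchet smooth if and only if $f$ has a weakly compact tilt and $y$ strongly exposes $f$ at $x$ whenever $y\in\partial f(x)$. In that case:*

(a) *$V=\operatorname{range}\partial f\ne\emptyset$, and $f-y$ has weakly compact sublevel sets for every $y\in V$;*

(b) *$V$ is $\tau$-open, and $\nabla f^*:V\to X$ is $\tau$-to-norm continuous.*

*Proof.* Suppose $f^*$ is essentially Fréchet smooth. Then $\operatorname{dom}\partial f^*=V$, and this set is nonempty. By Theorem 1.3(a), $\operatorname{range}\partial f^*\subset X$, $V=\operatorname{range}\partial f$, and the assertion about strong exposure holds. Theorem 1.3(c), applied to $f^*$ on the Banach space $X^*$, shows that $\operatorname{range}\partial f^*$ is norm dense in $\operatorname{dom}f^{**}$. Hence $\operatorname{dom}f^{**}\subset X$. For $y\in V$, the sublevel sets of $f-y$ are therefore those of $f^{**}-y$. They are bounded and weak\* closed in $X^{**}$, so they are weakly compact. This proves necessity and (a).

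Conversely, if $f$ has a weakly compact tilt, its extension by $+\infty$ to $X^{**}$ is weak\* lower semicontinuous, and so equals $f^{**}$. Thus any subgradient of $f^*$ at $y$ is a point $x\in X$ with $y\in\partial f(x)$. Now apply Theorem 1.3(a).

For (b), fix $y\in V$, let $x=\nabla f^*(y)$, and define $\varphi$ as before. The set $L:=\{\varphi\le1\}$ is weakly compact and contains $0$. Suppose $\delta:=\sigma_L(w)<1$. Since $h/\varphi(h)\in L$ when $1<\varphi(h)<\infty$, we have

$$\langle w,h\rangle\le\delta\max\{1,\varphi(h)\}\qquad(h\in\operatorname{dom}\varphi).$$

So $\varphi^*(w)\le\delta$. Thus the $\tau$-open set $y+\{\sigma_L<1\}$ lies in $\operatorname{dom}f^*$, and hence in $V$. For $h:=\nabla f^*(y+w)-x$ we get

$$\varphi(h)\le\varphi(h)+\varphi^*(w)=\langle w,h\rangle\le\delta\max\{1,\varphi(h)\},$$

whence $\varphi(h)\le\delta$. Since $y$ strongly exposes $f$ at $x$, it follows that $\|h\|\to0$ as $\sigma_L(w)\to0$. □

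## 2 Legendre functions on arbitrary Banach spaces

The first of our four theorems is the extension of the Borwein-Vanderwerff duality.

**Theorem 2.1** (Mackey-Legendre functions)**.** *Let $X$ be any Banach space, let $f\in\Gamma(X)$, and put $V:=\operatorname{int}\operatorname{dom}f^*$.*

(a) *$f$ is essentially Mackey smooth if and only if $f^*$ is strictly convex on every convex subset of $\operatorname{range}\partial f$ and is Mackey exposed at every point of $\operatorname{range}\partial f$.*

(b) *The following are equivalent.*

  (i) *$f$ is Mackey-Legendre.*

  (ii) *$f$ has a weakly compact tilt, is essentially Mackey smooth, is strictly convex on every convex subset of $\operatorname{dom}\partial f$, and is strongly exposed at every point of $\operatorname{dom}\partial f$.*

  (iii) *$f^*$ is essentially Fréchet smooth, and is Mackey locally uniformly convex at every point of $V$.*

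  (iv) *$f^*$ is essentially Fréchet smooth, and for every bounded $A\subset V$ the map $\nabla f^*$ is a homeomorphism of $(A,\tau)$ onto $(\nabla f^*(A),\|\cdot\|)$.*

(c) *If $X$ is reflexive, then $f$ is Fréchet-Legendre if and only if it is essentially Fréchet smooth and locally uniformly convex at every point of $\operatorname{int}\operatorname{dom}f$.*

*Proof.* (a) Combine Proposition 1.4 with Lemma 1.5 for $F=f^*$.

(b) The equivalence of (i) and (ii) follows from Lemma 1.6 and Lemma 1.5 for $F=f$.

(i) ⇒ (iii): Fix $y\in V$, let $x=\nabla f^*(y)$, and put $\psi(w):=D_f(x,y+w)$. Then $\psi\ge0$, $\psi(0)=0$, and $\psi(w)=o(\|w\|)$ as $w\to0$. For $0<t<1/2$ set $\lambda:=1/(2-2t)\ge1/2$, so that $w/2=\lambda tw+(1-\lambda)w$. For $w\in\operatorname{dom}\psi$, convexity gives

$$\Delta_{f^*}(y,y+w)=\tfrac12\psi(w)-\psi(w/2)\ge\lambda\big(t\psi(w)-\psi(tw)\big).$$

Consequently

$$\psi(w)\le\frac2t\,\Delta_{f^*}(y,y+w)+\frac{\psi(tw)}t. \tag{2.1}$$

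Let $\|w_n\|\le r$ and $\Delta_{f^*}(y,y+w_n)\to0$. By (2.1),

$$\limsup_n\psi(w_n)\le\sup_{\|w\|\le r}\psi(tw)/t,$$

and the right side tends to $0$ with $t$. So $(y+w_n)$ is a bounded minimizing sequence of $f^*-x$. By Proposition 1.4, $w_n\to0$ in $\tau$.

(iii) ⇒ (i): If $y\in\partial f(x)$, then $y\in V$, and (1.3) shows that $x$ Mackey exposes $f^*$ at $y$. Apply Proposition 1.4.

(i) ⇒ (iv): The map $\nabla f^*$ is continuous by Lemma 1.6(b) and injective by Proposition 1.4. Suppose $y_n,y\in A$ and $x_n:=\nabla f^*(y_n)\to x:=\nabla f^*(y)$ in norm. Then

$$0\le D_f(x,y_n)=f(x)-f(x_n)+\langle y_n,x_n-x\rangle.$$

Since $f$ is lower semicontinuous and $A$ is bounded, $D_f(x,y_n)\to0$. Hence $y_n\to y$ in $\tau$.

(iv) ⇒ (i): Let $y\in\partial f(x)$, and let $(y_n)$ be bounded with $D_f(x,y_n)\to0$. Theorem 1.3(c) supplies $y_n'\in\partial f(x_n')$ with $\|x_n'-x\|\to0$ and $\|y_n'-y_n\|\to0$. The set $A:=\{y,y_1',y_2',\dots\}$ is a bounded subset of $V$, and $\nabla f^*(y_n')=x_n'\to x=\nabla f^*(y)$. So $y_n'\to y$ in $\tau$, and then $y_n\to y$ in $\tau$. Apply Proposition 1.4.

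(c) Apply the equivalence of (i) and (iii) to $f^*$ on the reflexive space $X^*$, using $f^{**}=f$. □

**Remark 1** The topology $\tau$ in (iv) cannot be improved. Suppose $f^*$ is essentially Fréchet smooth, and that on some ball in $V$ the map $\nabla f^*$ has an inverse which is continuous from the norm topology to a topology $\tau'$. Composing with $\nabla f^*$ and using Lemma 1.6(b), we see that $\tau'$ is coarser than $\tau$ on that ball. □

**Remark 2** Outside reflexive spaces, local uniform convexity must be stated for $f^*$, as in (iii), since it can fail for $f$. Define $T:\ell_2\to\ell_1$ by $Tz=(2^{-n}z_n)$, and let $p=(1/n)\in\ell_2$, so that $p\notin T^*(\ell_\infty)$. Put $f(Tz):=\langle p,z\rangle$ for $\|z\|_2\le1$, and $f:=+\infty$ elsewhere. Then $f\in\Gamma(\ell_1)$ and

$$f^*(y)=\|T^*y-p\|_2.$$

The map $y\mapsto T^*y-p$ is injective, and no line in its range passes through $0$. So $f^*$ is Fréchet differentiable and strictly convex. If $y\in\partial f(x)$, then bounded minimizing sequences of $f^*-x$ converge weak\* to its unique minimizer $y$. They also converge in $\tau$, because weakly compact subsets of $\ell_1$ are norm compact. Thus $f$ is Mackey-Legendre, although it is affine on its whole domain. □

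We turn to the example that motivated the question in [8]. For $\theta\in\Gamma(\mathbb R^d)$, define $I_\theta(x):=\int_0^1\theta(x(t))\,dt$ on $L^1([0,1];\mathbb R^d)$. Then $I_\theta\in\Gamma(L^1)$ and $(I_\theta)^*=I_{\theta^*}$ on $L^\infty$ [16]. The Fréchet differentiability of $I_{\theta^*}$ used below is known [5, 9].

**Theorem 2.2** (Integral functionals)**.** *$I_\theta$ is Mackey-Legendre on $L^1([0,1];\mathbb R^d)$ if and only if $\theta$ is a cofinite Legendre function on $\mathbb R^d$. In particular, the Boltzmann-Shannon entropy $x\mapsto\int_0^1x\log x$ is Mackey-Legendre.*

*Proof.* By [17, Section 26], $\theta$ is cofinite and Legendre exactly when $\theta^*$ is finite, differentiable and strictly convex. Weakly compact subsets of $L^1$ are uniformly integrable. Hence a bounded sequence in $L^\infty$ that converges in measure also converges in $\tau$.

Let $\theta^*$ have the three properties just listed. Its gradient is uniformly continuous on bounded sets, so $I_{\theta^*}$ is Fréchet differentiable on $L^\infty$. Given $r,\eta>0$, compactness yields $c>0$ such that $\Delta_{\theta^*}(a,b)\ge c$ whenever $|a|,|b|\le r$ and $|a-b|\ge\eta$. Therefore, if $(y_n)$ is bounded and $\Delta_{I_{\theta^*}}(y,y_n)\to0$, then $y_n\to y$ in measure, and so in $\tau$. This verifies Theorem 2.1(b)(iii).

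Conversely, let $I_\theta$ be Mackey-Legendre. Take $y\in V=\operatorname{int}\operatorname{dom}I_{\theta^*}$ and $a\in\mathbb R^d$. Let $y_n$ equal $a$ on $[0,1/n]$ and $y$ elsewhere. Then $y_n\to y$ in $\tau$. As $V$ is $\tau$-open, $y_n\in V$ for large $n$, which forces $\theta^*(a)<\infty$. Thus $\theta^*$ is finite and $V=L^\infty$. Restricting Theorem 2.1(b)(iii) to constant functions shows that $\theta^*$ is differentiable and strictly convex.

For the entropy, $\theta^*(s)=e^{s-1}$. □

Call a closed convex set $S\subset X$ *almost absorbing* if for every weakly compact $K$ and every $\varepsilon>0$ there is $n\in\mathbb N$ with $K\subset nS+\varepsilon B_X$. Such a set contains $0$. Following Schlüchtermann and Wheeler [18], $X$ is *strongly weakly compactly generated* if it contains a weakly compact almost absorbing set.

For $G\in\Gamma(E)$, let

$$[G]:=\{F\in\Gamma(E):G-c\le F\le G+c\text{ for some }c\ge0\}.$$

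This is a complete metric space under $d(F_1,F_2):=\sup_{\operatorname{dom}G}|F_1-F_2|$. For $g\in\Gamma(X)$, conjugation is an isometry of $[g]$ onto $[g^*]$. In particular, every $f\in[g]$ has $\operatorname{dom}f=\operatorname{dom}g$ and $\operatorname{dom}f^*=\operatorname{dom}g^*$.

We shall use the category method of Fabian, Zajíček and Zizler [14]. Adding a small rotund function is not available here, because that function would in general be unbounded. We take a maximum instead.

**Lemma 2.3.** *Let $G\in\Gamma(E)$, and let $q:E\to[0,\infty)$ be convex. Suppose that for each $k\in\mathbb N$ there are a real-valued $H_k\in\Gamma(E)$ and constants $a_k>0$ and $b_k$ such that*

$$|H_k-q|\le1/k\ \text{ on }kB_E,\qquad a_kH_k\le G+b_k\ \text{ on }E.$$

*Then every $F$ in some dense $G_\delta$ subset of $[G]$ has the following property. If $v\in E'$, $F-v$ attains its minimum at $u$, and $(u_n)$ is a bounded minimizing sequence, then $\Delta_q(u,u_n)\to0$.*

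*Proof.* Let $A_k$ be the convex set $\{u\in kB_E:G(u)\le k\}$. Let $O_k$ consist of those $F\in[G]$ for which

$$\inf\{\Delta_F(u,u'):u,u'\in A_k,\ \Delta_q(u,u')\ge3/k\}>0,$$

where $\inf\emptyset=+\infty$. The set $O_k$ is open, because $|\Delta_{F_1}-\Delta_{F_2}|\le2d(F_1,F_2)$.

To see that it is dense, take $F\in[G]$. On $A_k$, the function $F$ is bounded above and $H_k\ge-1$. So we can choose $c$ with $F\le a_kH_k+c$ on $A_k$. For $0<\delta<1$ put

$$F_\delta:=\max\{F,\ (1-\delta)F+\delta(a_kH_k+c)\}\in\Gamma(E).$$

On $\operatorname{dom}G$ we have

$$0\le F_\delta-F=\delta(a_kH_k+c-F)^+\le\delta\big(b_k+c+d(F,G)\big)^+.$$

Thus $F_\delta\to F$ in $[G]$ as $\delta\to0$. On $A_k$ the maximum equals its second entry, so there

$$\Delta_{F_\delta}\ge\delta a_k\Delta_{H_k}\ge\delta a_k(\Delta_q-2/k).$$

Hence $F_\delta\in O_k$.

By the Baire theorem, $\bigcap_kO_k$ is a dense $G_\delta$. Let $F$ belong to it, and let $u,v,(u_n)$ be as in the statement. For each sufficiently large $k$, the set $A_k$ contains $u$ and all but finitely many $u_n$. By (1.3), $\Delta_F(u,u_n)\to0$. So $\Delta_q(u,u_n)<3/k$ for large $n$. □

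We need three standard facts.

- A weakly compactly generated space has an equivalent locally uniformly convex norm [20].
- For such a norm, $\Delta_{\|\cdot\|^2}(u,u_n)\to0$ implies $\|u_n-u\|\to0$ [12, Chapter II].
- Every weakly compact subset of $X$ lies in $T(B_Z)$ for some reflexive space $Z$ and some bounded operator $T:Z\to X$ [11].

**Theorem 2.4** (Uniform approximation)**.** *Let $X$ be any Banach space and $g\in\Gamma(X)$. The following are equivalent.*

(i) *Some Mackey-Legendre function lies at finite uniform distance from $g$.*

(ii) *There are $x_0\in X$, $y_0\in X^*$ and $c\in\mathbb R$ such that $g-y_0$ has weakly compact sublevel sets and $\{g-y_0\le c\}-x_0$ is almost absorbing.*

(iii) *The Mackey-Legendre functions contain a dense $G_\delta$ subset of $[g]$. In particular, $g$ is a uniform limit of Mackey-Legendre functions.*

*If $X$ is reflexive, these conditions hold if and only if both $\operatorname{dom}g$ and $\operatorname{dom}g^*$ have nonempty interior.*

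*Proof.* The implication (iii) ⇒ (i) is trivial.

(i) ⇒ (ii): Let $f\in[g]$ be Mackey-Legendre, and pick $y_0\in\partial f(x_0)$. By Lemma 1.6(a), $f-y_0$ has weakly compact sublevel sets, and hence so does $g-y_0$. Let $\varphi$ correspond to $f$, $x_0$ and $y_0$. Using (1.1) with $\varepsilon\le1$ and $t=1/n$, we see that $\{\varphi\le1\}$ is almost absorbing. This set lies in $\{g-y_0\le c\}-x_0$ for large $c$.

(ii) ⇒ (iii): Translations and the addition of continuous affine functions preserve the Mackey-Legendre property. So we may assume that $g$ has weakly compact sublevel sets and that $S:=\{g\le0\}$ is almost absorbing. Then $g^*\ge\sigma_S$. Since $S$ spans a dense subspace, we may also assume that the norm of $X$ is locally uniformly convex. We apply Lemma 2.3 twice.

First take $G=g$ and $q=\|\cdot\|^2$. The function

$$H_k(x):=\sup_{0\le s\le k}\big(2s\|x\|-s^2\big)$$

equals $q$ on $kB_X$. By Theorem 1.3(b), $H_k\le2k\|\cdot\|\le(2k/a)(g+b)$ for some $a,b>0$. Hence for all $f$ in a dense $G_\delta$ subset of $[g]$, each $y\in\partial f(x)$ strongly exposes $f$ at $x$. Every member of $[g]$ has weakly compact sublevel sets. So for these $f$ the conjugate is essentially Fréchet smooth, by Lemma 1.6.

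Next take $G=g^*$. Choose a reflexive $Z$ and $T:Z\to X$ with $S\subset T(B_Z)$. After renorming $Z$ and rescaling $T$, we may assume that the norm of $Z^*$ is locally uniformly convex. Let $q(y):=\|T^*y\|^2$. Fix $k$ and put $r:=k\|T\|$. Then

$$q(y)=\sup_{z\in rB_Z}\big(\langle y,2Tz\rangle-\|z\|^2\big)\qquad(\|y\|\le k).$$

The set $2T(rB_Z)$ is weakly compact. So there is $m\in\mathbb N$ such that for each $z\in rB_Z$ we can choose $s_z\in S$ with $\|2Tz-ms_z\|\le k^{-2}$. Define

$$H_k(y):=\sup_{z\in rB_Z}\big(\langle y,ms_z\rangle-\|z\|^2\big).$$

This is a real-valued member of $\Gamma(X^*)$. It satisfies $|H_k-q|\le1/k$ on $kB_{X^*}$ and $H_k\le m\sigma_S\le mg^*$ on $X^*$. Thus Lemma 2.3 applies.

Now suppose that $(y_n)$ is bounded and $\Delta_q(y,y_n)\to0$. Then $\|T^*(y_n-y)\|\to0$, so $y_n\to y$ uniformly on $S$. As $S$ is almost absorbing and $(y_n)$ is bounded, $y_n\to y$ in $\tau$. Conjugation is an isometry of $[g]$ onto $[g^*]$. Hence, by Proposition 1.4, all $f$ in a second dense $G_\delta$ subset of $[g]$ are essentially Mackey smooth. Intersecting the two sets proves (iii).

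Finally, let $X$ be reflexive. By Theorem 1.3(b), $g-y_0$ has weakly compact sublevel sets exactly when $y_0\in\operatorname{int}\operatorname{dom}g^*$. By (1.2), a closed convex set is almost absorbing exactly when it is a neighbourhood of $0$. Since $g$ is continuous on the interior of its domain, the last assertion follows. □

**Remark 3** Azagra and Mudarra [2] approximate a continuous convex function on an open convex set uniformly by $C^1$ convex functions, provided $X^*$ has an equivalent locally uniformly convex norm. Cheng, He, Liu and Yu [10] approximate bounded convex bodies in reflexive spaces by bodies that are both Fréchet smooth and locally uniformly convex. Theorem 2.4 controls a function and its conjugate simultaneously, and allows the function to be nowhere continuous. The use of $\|T^*y\|^2$ comes from the transfer method of renorming; see [4, 13] for its application to $L^1$ and to strongly generated spaces. □

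We can now identify the spaces that carry Mackey-Legendre functions, and the possible domains.

**Theorem 2.5** (Existence and prescribed domains)**.** *Let $X$ be a Banach space.*

(a) *$X$ carries a Mackey-Legendre function if and only if it is strongly weakly compactly generated. In that case, a set $V\subset X^*$ is the range of the subdifferential of some Mackey-Legendre function if and only if it is nonempty, convex and $\tau$-open. In particular, cofinite Mackey-Legendre functions then exist.*

(b) *$X$ carries a Mackey-Legendre function that is finite and continuous at some point if and only if $X$ is reflexive.*

(c) *Let $X$ be reflexive, and let $U\subset X$ and $V\subset X^*$ be nonempty open convex sets. There is a Fréchet-Legendre function $f$ with $\operatorname{dom}\partial f=U$ and $\operatorname{range}\partial f=V$ if and only if*

$$\langle p,e\rangle\le0\quad\text{for all }p\in X^*,\ e\in X\text{ with }\sigma_U(p)<\infty\text{ and }\sigma_V(e)<\infty. \tag{2.2}$$

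*Proof.* (a) If $f$ is Mackey-Legendre, Theorem 2.4(ii) with $g=f$ provides a weakly compact almost absorbing set. By Lemma 1.6, $\operatorname{range}\partial f$ is nonempty, convex and $\tau$-open.

Conversely, let $S$ be weakly compact and almost absorbing, and let $V$ be nonempty, convex and $\tau$-open. We may assume $0\in V$. If $y$ is in the $\tau$-closure $C$ of $V$, then $ty\in V$ for $0\le t<1$. So $C$ is also the norm closure of $V$, and $\operatorname{int}C=V$. By the Mackey-Arens theorem, $C$ is weak\* closed. Hence

$$g^*=\sigma_S+\iota_C$$

for some $g\in\Gamma(X)$, and $g\le0$ on $S$.

Choose an absolutely convex weakly compact $L\supset S$ whose polar $L^\circ$ lies in $V$. Then $g^*\le1$ on $L^\circ$. The bipolar theorem gives $\{g\le c\}\subset(c+1)L$ for $c\ge0$. Thus $g$ satisfies Theorem 2.4(ii) with $x_0=0$ and $y_0=0$. Any Mackey-Legendre $f\in[g]$ has $\operatorname{range}\partial f=\operatorname{int}\operatorname{dom}g^*=V$.

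(b) If $f$ has such a point of continuity, then for $y\in\operatorname{range}\partial f$ some sublevel set of $f-y$ is weakly compact with nonempty interior. So $X$ is reflexive. For the converse, apply Theorem 2.4 to $g=\|\cdot\|^2$.

(c) For a Fréchet-Legendre $f$, the two sets in question are the interiors of $\operatorname{dom}f$ and $\operatorname{dom}f^*$. Suppose they equal $U$ and $V$, and take $p,e$ as in (2.2). Since $\operatorname{dom}f^*\subset\overline V$, for $x\in U$ and $t>0$ we have

$$f(x+te)\le f(x)+t\sigma_V(e)<\infty.$$

So $x+te\in\overline U$ for all $t>0$, which forces $\langle p,e\rangle\le0$.

Conversely, assume (2.2). By the separation theorem, $\overline U+\operatorname{dom}\sigma_V=\overline U$. Put $j:=\|\cdot\|^2+\iota_{\overline U}$, so that $j^*$ is finite and continuous. Define $g\in\Gamma(X)$ by

$$g^*=j^*+\iota_{\overline V}.$$

By Fenchel duality, $g$ is the infimal convolution of $j$ and $\sigma_V$. Therefore $\operatorname{dom}g=\overline U$ and $\operatorname{dom}g^*=\overline V$. Theorem 2.4 yields a Fréchet-Legendre function in $[g]$, and it has the required domains. □

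**Remark 4** The final assertion of Theorem 1.1 follows from (b) and the case $U=X$, $V=X^*$ of (c). Legendre functions on an arbitrary open convex set $U$ were constructed in [6] under smoothness and rotundity assumptions on the space. Part (c) prescribes the range of the gradient as well. □

## 3 Concluding comments

Fréchet-Legendre duality thus extends beyond reflexive spaces once the dual ball carries the Mackey topology, and Remark 1 shows that no finer topology will do. The role of reflexivity passes to strong weak compact generation. That class contains the reflexive spaces, the separable Schur spaces, and $L^1(\mu)$ for $\sigma$-finite $\mu$, and all its members are weakly sequentially complete [18]. So $\ell_1$ and $L^1[0,1]$ carry Mackey-Legendre functions, while $c_0$ and $C[0,1]$ carry none.

Our notion generalizes the Fréchet-Legendre functions of [8]. It does not contain all the Legendre functions of [3], which need only be Gâteaux smooth. By Theorem 2.2 it covers the Boltzmann-Shannon and Fermi-Dirac entropies on $L^1[0,1]$, but not the Burg entropy $-\int_0^1\log x$, whose integrand is not cofinite. A theory that includes the latter would have to dispense with weakly compact sublevel sets.
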